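# When can an efficient adjustment to a computer model be uniformly no worse than least squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer model can be adjusted by regressing physical observations on its output and a few basis functions. The semi-parametric adjustment of Wang and Tuo improves on least squares asymptotically. We ask whether this improvement can be had without a larger mean square prediction error at any sample size or any true process. The design is independent and uniform on a convex domain, and the regressors are continuous, linearly independent and span the constants. With at least three regressors the answer is yes, for all square-integrable true processes and all errors of finite variance. Our estimator equals least squares below a sample size that depends only on the regressors and the domain. Under normal errors and a moment condition on the inverse Gram matrix, we prove two converses. With at most two regressors the answer is no. With any number of regressors, no predictor that is consistent for every smooth true process is uniformly as good as least squares.

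**Keywords:** computer experiments; semi-parametric efficiency; admissibility; model misspecification; Stein's phenomenon

**Mathematics Subject Classification:** 62C15, 62G08, 62J05

## 1. Introduction

Simulators stand in for physical experiments that are too costly to run in large numbers. Since a simulator only approximates the physical system, its output is usually corrected with the physical data that are available.

There are three kinds of correction. A parametric adjustment fits a linear combination of the computer output and some basis functions by ordinary least squares (OLS). A non-parametric adjustment, such as that of Kennedy and O'Hagan [2], estimates the whole discrepancy. Wang and Tuo [1], building on Tuo and Wu [3], propose a semi-parametric adjustment, which projects a non-parametric fit onto the span of the regressors. They seek a method with the merits of both of the others, and they report simulations in which theirs beats OLS at small sample sizes. Their theory is asymptotic. It leaves open whether the gain must be paid for at some other true process or sample size.

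Related questions arise in semi-supervised learning, where the distribution of the inputs is known or well estimated. Chakrabortty and Cai [4] and Azriel et al. [5] improve on OLS under misspecification, again asymptotically. Mani et al. [6] show that a popular estimator of a mean, which is asymptotically never worse than the sample mean, can be worse in finite samples. Zhou [7] protects a non-parametric correction by holdout selection, at an additive cost of order $1/n$.

Exact dominance is the subject of a second line of work, begun by Stein [8] and James and Stein [9]. Baranchik [10] and Brown [11] treat correctly specified normal regression with random regressors. Evans and Stark [12] treat location problems with non-normal errors under isotropy conditions. Under misspecification, the residuals may be nonlinear in the inputs, heteroscedastic, skewed and heavy-tailed, so these results do not apply.

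In this article we call a predictor *safe* if its mean square prediction error never exceeds that of OLS. We consider an independent uniform design and $p$ continuous, linearly independent regressors that span the constants.

* If $p\ge3$, there is an adjustment that is both safe and semi-parametrically efficient. It needs no bound on the coefficients, the discrepancy or the error variance. It differs from OLS only above a threshold sample size.
* If $p\le2$, the only safe predictor is OLS.
* For every $p$, no safe predictor is consistent for all smooth true processes.

The last two statements assume normal errors and a moment condition on the design. The second is a classical admissibility argument, included to show that the first is sharp. The first and third appear to be new.

Section 2 reviews the existing adjustments and states the question. Section 3 constructs the estimator, and Section 4 gives the theorems. Section 5 applies them to the examples of [1], and Section 6 concludes. Proofs are in the appendices.

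## 2. Backgrounds

Let $\Omega\subset\mathbb R^d$ be convex and compact with nonempty interior, and let $\mu$ be the uniform distribution on $\Omega$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $|\cdot|$ for Euclidean and operator norms. The physical observations $(x_i,y_i)$, $1\le i\le n$, are independent and identically distributed, with

$$y_i=\zeta(x_i)+e_i,\qquad x_i\sim\mu,\quad \zeta\in L_2(\mu),\quad E[e_i\mid x_i]=0,\quad Ee_i^2<\infty. \tag{1}$$

The *normal model* is the case in which $e_i\sim N(0,\sigma^2)$ is independent of $x_i$, with $\sigma>0$.

Let $y^s$ be the computer model, which we treat as known, and let $f_1,\dots,f_m$ be basis functions. Put $F=(y^s,f_1,\dots,f_m)^T$, $p=m+1$, $F_i=F(x_i)$ and $V=\int FF^Td\mu$. The best coefficient vector and the remaining discrepancy are

$$\theta^*=V^{-1}\int F\zeta\,d\mu,\qquad \delta=\zeta-F^T\theta^*=Q\zeta,$$

where $Q$ is the projection onto the orthogonal complement of the span of $F$.

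### 2.1. Review of the parametric adjustment

Let $D_i=y_i-F_i^T\theta^*$, $G=\sum_iF_iF_i^T$ and $S=\sum_iF_iD_i$. Then $E[F_iD_i]=0$, and any OLS solution $\hat\theta$ satisfies

$$G(\hat\theta-\theta^*)=S. \tag{2}$$

In the normal model its asymptotic covariance is $\sigma^2V^{-1}+V^{-1}(\int\delta^2FF^Td\mu)V^{-1}$.

### 2.2. Review of the semi-parametric adjustment

The estimator of [1] is $V^{-1}\int F\hat\zeta\,d\mu$, where $\hat\zeta$ is a kernel ridge regression. Under the conditions given there, it has the expansion

$$\tilde\theta-\theta^*=V^{-1}\frac1n\sum_{i=1}^nF_ie_i+o_p(n^{-1/2}). \tag{3}$$

(Theorem 4.1 of [1] is printed with $-2V^{-1}$. Equations (A1) and (A5) of its proof give $V^{-1}$.) In the normal model the asymptotic covariance is then $\sigma^2V^{-1}$, which is the semi-parametric bound [3]. We call any estimator $\tilde\theta$ satisfying (3) *efficient*.

### 2.3. Comparison at a fixed sample size

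For a predictor $\hat f_n$ with values in $L_2(\mu)$, define its regret against OLS by

$$\mathcal R_n(\hat f_n)=E\big[\|\hat f_n-\zeta\|^2-\|F^T\hat\theta-\zeta\|^2\big].$$

A sequence of predictors is *safe* if $\mathcal R_n\le0$ in the normal model for every $n$, every $\zeta\in L_2(\mu)$ and every $\sigma$.

Suppose $p\ge2$ and OLS has finite risk. Then the adjustment of [1] with a fixed smoothing parameter is not safe. To see this, take $\zeta=tF^T\theta$, where $F^T\theta\not\equiv0$ has a zero. With positive probability all design points fall near that zero, and the noiseless fit is then far from $\zeta$. By linearity the prediction error grows like $t^2$, whereas that of OLS does not depend on $t$.

Our question is whether any efficient adjustment is safe.

## 3. Safe semi-parametric adjustment method

Assume $p\ge3$ and Condition (C1) of Section 4. After a linear change of basis, $V=I$ and the first entry of $F$ is $1$. We use this basis here and in the appendices. By (2), an estimator of the form $\hat\theta+Gv$ satisfies

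$$\|F^T(\hat\theta+Gv)-\zeta\|^2-\|F^T\hat\theta-\zeta\|^2=2v^TS+|Gv|^2. \tag{4}$$

Our $v$ has two terms. One is a control variate with sample splitting, a standard device [13], which is switched on by a holdout test. It gives efficiency, but it does harm when the test errs. The other is a shrinkage term whose gain covers this harm under every distribution in (1).

The shrinkage term is built on blocks of $k$ observations. For such a block, let $G_k$ be the Gram matrix, $b$ the OLS coefficient vector and $r_1,\dots,r_k$ the residuals. Put $M_j=k^{-1}\sum_i|r_i|^j$.

Appendix 1 defines an *imbalance* $\varrho$ of the block's design. It is the largest absolute block average among finitely many fixed continuous functions of mean zero. The block is *balanced* if $\varrho\le2k^{-1/4}$. With the convention $0/0=0$, put

$$\gamma=\frac{M_4}{|b|^2+M_3^{2/3}}\ \text{ on balanced blocks},\qquad \gamma=0\ \text{ otherwise}.$$

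For large $k$, Appendix 1 gives explicit statistics $u_1,\dots,u_k$ such that $u_i$ does not depend on $y_i$ and, for every data set,

$$\sum_{i=1}^kr_iu_i\ge c\gamma,\qquad \max_iu_i^2\le C\gamma. \tag{5}$$

Throughout, $c$ and $C$ are positive constants that depend only on $F$ and $\Omega$ and may change from line to line.

Let $\bar u_i$ be the integral of $u_i$ over $x_i\sim\mu$, with the other observations held fixed. Let $\iota=(1,0,\dots,0)^T$, and define

$$v=G_k^{-1}\sum_{i=1}^kF_iu_i-\iota\sum_{i=1}^k(u_i-\bar u_i). \tag{6}$$

The first term is taken to be zero on unbalanced blocks.

Put $L=\log n$, $k=\lfloor n^{1/4}\rfloor$ and $\ell=\lfloor n/L^4\rfloor$. For $n$ below the threshold $n_0$ of Theorem 4.1, set $\tilde\theta=\hat\theta$. Otherwise proceed as follows.

**Step 1.** Average (6) over $k^2$ disjoint blocks of size $k$. Call the result $\bar v$.

**Step 2.** Partition the sample into sets $I_0,I_1,I_2,I_3$ of sizes $k$, $\ell$, $\ell$ and $n_3=n-k-2\ell$. These sets may overlap the blocks of Step 1.

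**Step 3.** Compute a non-parametric estimator $\hat\zeta$ from $I_1$, truncate it to $[-L,L]$, and apply $Q$. Call the result $\hat\delta$. Put

$$\alpha=\int|F|^2\hat\delta^2d\mu,\qquad \omega=Q(|F|^2\hat\delta),\qquad \hat\beta=\frac1\ell\sum_{i\in I_2}\omega(x_i)y_i .$$

**Step 4.** Let $\mathcal G$ be the event that the block $I_0$ has $\varrho\le k^{-1/4}$, $\max|y_i|\le\sqrt k$ and $M_2\ge1/k$. Set $\chi=1$ if $\mathcal G$ occurs and $2\hat\beta-\alpha\ge1/L$. Otherwise set $\chi=0$.

**Step 5.** Predict by $F^T\tilde\theta$, where

$$\tilde\theta=\hat\theta+n^{-2}G\,(L^{-5}\bar v-\chi Z),\qquad Z=\sum_{i\in I_3}F_i\hat\delta(x_i). \tag{7}$$

## 4. Theoretical results

We use the following conditions.

**(C1)** The entries of $F$ are continuous and linearly independent, and their span contains the constants.

**(C2)** The estimator in Step 3 satisfies $\|\hat\zeta-\zeta\|=o_p(1)$.

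**(C3)** For some sample size $n_1$, $G$ is almost surely invertible and $E|G^{-1}|^2<\infty$.

Condition (C2) is Condition (C4) of [1]. It holds under every distribution in (1) for the nearest neighbour estimator with $\lceil\sqrt\ell\rceil$ neighbours [14].

Condition (C3) passes to all $n\ge n_1$ and is used only for the converses. It holds if, for some $a>0$,

$$\mu(|t^TF|\le\varepsilon)\le C\varepsilon^a\quad\text{for all unit vectors } t \text{ and all }\varepsilon>0. \tag{8}$$

Indeed, a union bound over an $\varepsilon$-net of the sphere gives $P(\lambda_{\min}(G)\le\varepsilon^2)\le C\varepsilon^{-p}(C\varepsilon^a)^n$ for $\varepsilon\le1$.

The theorems are proved in Appendix 2.

**Theorem 4.1.** *Suppose $p\ge3$ and (C1) holds. There is an $n_0$, depending only on $F$ and $\Omega$, such that*

$$\mathcal R_n(F^T\tilde\theta)\le0$$

*for every $n$, every distribution satisfying (1) and every choice of $\hat\zeta$. For $n\ge n_0$ the inequality is strict unless $y_1=F_1^T\theta^*$ almost surely.*

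The difference of losses in Theorem 4.1 is integrable even when OLS has infinite risk.

**Theorem 4.2.** *Suppose $p\ge3$ and (1), (C1) and (C2) hold. Then $\tilde\theta$ satisfies (3), and*

$$\limsup_{n\to\infty}\ n\,\mathcal R_n(F^T\tilde\theta)\le-\int\delta^2\,F^TV^{-1}F\,d\mu .$$

*In the normal model, $\sqrt n(\tilde\theta-\theta^*)\xrightarrow{d}N(0,\sigma^2V^{-1})$.*

**Theorem 4.3.** *Suppose $p\le2$, (C1) and (C3) hold, and $n\ge n_1$. Consider the normal model with a fixed $\sigma$. If $\mathcal R_n(\hat f_n)\le0$ for every $\zeta$ in the span of $F$, then $\hat f_n=F^T\hat\theta$ almost surely under every $\zeta$.*

OLS is not efficient when $\delta\ne0$. Hence, under (C1) and (C3), **a safe adjustment that is efficient at every true process exists if and only if $m\ge2$.**

Wang and Tuo also ask for the robustness of a non-parametric method. If this means consistency for $\zeta$ itself, it is incompatible with safety.

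**Theorem 4.4.** *Let $p\ge1$ and suppose (C1) and (C3) hold. Consider the normal model with a fixed $\sigma$. If $\|\hat f_n-\zeta\|=o_p(1)$ for every $\zeta\in C^\infty(\Omega)$, then*

$$\sup_{\zeta\in C^\infty(\Omega)}\mathcal R_n(\hat f_n)\to\infty .$$

Narrow spikes of $\zeta$ that the design may miss explain the contrast between Theorems 4.1 and 4.4. They can make a well validated estimate of $\delta$ wrong. A consistent predictor bears this error in full. An efficient estimator of $\theta^*$ bears only a fraction of order $1/n$, which the shrinkage term recovers on the samples that do hit a spike.

## 5. Examples

We consider the first three examples of [1], with their grids replaced by uniform random designs.

Example 1 has $F=(\sin(\pi x/2),1,x)^T$, and the Branin example has $F=(y^s,\cos x_1,1)^T$. In both, $p=3$ and (C1) holds, so a safe and efficient adjustment exists.

Example 2 has $F=(100\cos(7\pi x/2),1)^T$, which satisfies (8) with $a=1/2$. By Theorem 4.3, an estimator that is efficient at the true process of that example must, for every large $n$, be worse than OLS at some $\zeta$ in the span of $F$. If one more continuous, linearly independent basis function is added, Theorem 4.1 applies, with OLS in the enlarged model as the benchmark.

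## 6. Concluding remarks

Under the conditions above, efficiency for $\theta^*$ can be had at no cost relative to OLS exactly when there are at least three regressors. Consistency for $\zeta$ always has a cost.

Theorem 4.1 is an existence result. The threshold $n_0$ given by the proof is large, and we make no claim of a gain at the sample sizes simulated in [1]. The smallest sample size at which OLS can be strictly improved in this model remains open.

For an expensive code, Theorem 4.1 applies conditionally on an independent computer experiment, provided the surrogate satisfies (C1). The benchmark is then OLS with the same surrogate, and $n_0$ depends on that surrogate.

## Appendix 1. Construction of the shrinkage term

We assume (C1) and $p\ge3$, and prove (5). The argument is deterministic.

**Lemma A.1.** *(a) There is a continuous $p\times p$ matrix function $A$ with $F^TA\equiv0$ and $\int A\,d\mu=I$.*

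*(b) For each continuous $w$ with $\int w\,d\mu=0$, there is a continuous $a:\Omega\to\mathbb R^p$ with $F^Ta=w$ and $\int aF^Td\mu=0$.*

*Proof.* Let $\Pi=I-FF^T/|F|^2$. No nonzero vector is parallel to every $F(x)$, so $\int\Pi\,d\mu$ is invertible. For (a), take $A=\Pi(\int\Pi\,d\mu)^{-1}$.

For (b), consider the map $\mathcal M(B)=\int\Pi BFF^Td\mu$ on $p\times p$ matrices. It is self-adjoint for the trace inner product, and its quadratic form is $\int|\Pi BF|^2d\mu$. If $\mathcal M(B)=0$, then every $F(x)$ is an eigenvector of $B$. The eigenvalue is continuous in $x$ and takes finitely many values, so it is constant on the connected set $\Omega$. The vectors $F(x)$ span $\mathbb R^p$, so the kernel of $\mathcal M$ consists of the multiples of $I$.

The range of $\mathcal M$ is therefore the set of matrices of trace zero. Solve $\mathcal M(B)=\int wFF^T|F|^{-2}d\mu$ and take $a=wF/|F|^2-\Pi BF$. ∎

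Let $w_\nu$ run over the entries of $A-I$ and $FF^T-I$, and let $a_\nu$ be given by part (b). Let $g$ be the vector function that stacks all the $a_\nu$ and all the $w_\nu F$. A subscript $i$ denotes evaluation at $x_i$, and $\langle\cdot\rangle$ denotes an average over the block. Define $\varrho$ as the largest absolute entry of $\langle FF^T\rangle-I$ and of the matrices $\langle a_\nu F^T\rangle$.

On unbalanced blocks set $u_i=0$. From now on the block is balanced and $k$ is large. All $O$ and $o$ terms are uniform over such designs and over the responses, as $k\to\infty$.

Put $H_{ij}=F_i^TG_k^{-1}F_j$ and $\rho_{ij}=H_{ij}/(1-H_{ii})$. Both are $O(1/k)$. As in the leave-one-out lemma of [15], replace $y_i$ by $y_i-r_i/(1-H_{ii})$, which does not depend on $y_i$. A superscript $[i]$ marks a statistic computed after this replacement. Then

$$r_i^{[i]}=0,\qquad r_j^{[i]}=r_j+\rho_{ij}r_i\ \ (j\ne i),\qquad b-b^{[i]}=\frac{G_k^{-1}F_ir_i}{1-H_{ii}},\qquad M_2-M_2^{[i]}=\frac{r_i^2}{k(1-H_{ii})}. \tag{A1}$$

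The normal equations give $\sum_iF_ir_i=0$, and in particular $\sum_ir_i=0$.

**Lemma A.2.** *There are vectors $W_{ij}=A_j^TF_i+O(1/k)$, $i\ne j$, depending only on the design, such that $q_i=k^{-1}\sum_{j\ne i}W_{ij}(r_j^{[i]})^2$ satisfies $\sum_ir_iq_i=0$.*

*Proof.* Put $z_j=\sum_{l\ne j}\rho_{jl}^2W_{jl}$, and consider the linear system

$$W_{ij}=A_j^TF_i+z_j-2\rho_{ji}W_{ji},\qquad i\neq j .$$

The last two terms define an operator on $W$ whose norm, for the maximum norm, is $O(1/k)$. So the system has a unique solution, and it has the stated form. By (A1),

$$k\sum_ir_iq_i=\sum_{i\ne j}(W_{ij}+2\rho_{ji}W_{ji})r_ir_j^2+\sum_jz_jr_j^3=\sum_jr_j^2\sum_i(A_j^TF_i+z_j)r_i=0 .$$

The second equality uses $A_j^TF_j=0$, and the third uses the normal equations. ∎

Define

$$\xi=\langle gr\rangle,\quad \eta_\nu=\langle w_\nu r^2\rangle,\quad \mathcal A=\langle Ar^2\rangle,\quad N=|b|^2+M_2,\quad N_3=|b|^2+M_3^{2/3},$$

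$$h=\frac bN,\quad \psi_1=\frac{(\mathcal A-M_2I)M_2b}{N^2},\quad \psi_2=\sum_\nu\frac{\langle a_\nu r\rangle\eta_\nu}{N},\quad \psi_3=\frac{M_2\xi}{N},\quad \psi_4=\frac{\langle r^3\rangle}{N_3}.$$

The entries of $\mathcal A-M_2I$ are among the $\eta_\nu$. Put

$$u_{1i}=-q_i^Th^{[i]}+F_i^T\psi_1^{[i]},\qquad u_{2i}=-F_i^T\psi_2^{[i]},\qquad u_{3i}=k^{-1}g_i^T\psi_3^{[i]},\qquad u_{4i}=-\psi_4^{[i]} .$$

None of these depends on $y_i$. The first is a James–Stein term corrected for skewness. The other three deal with heteroscedasticity, nonlinearity and large residuals, respectively.

**Lemma A.3.** *There are positive constants $\kappa_2,\kappa_3,\kappa_4$ such that $u_i=u_{1i}+\kappa_2u_{2i}+\kappa_3u_{3i}+\kappa_4u_{4i}$ satisfies (5) for all large $k$.*

*Proof.* If $r=0$, then all $u_i$ and $\gamma$ vanish. Otherwise, both inequalities in (5) are homogeneous of degree two in the responses, so we may take $M_2=1$. Then $\xi$ and $\eta$ are bounded, $1\le M_3^2\le M_4$, and $N\le N_3\le M_3^{2/3}N$. Hence

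$$N\gamma\ge M_3^{4/3}\ge1. \tag{A2}$$

*Increments.* Let $\Delta_i=(|r_i|+r_i^2)/k$. We have $|r_i|\le\sqrt k$ and $|r_i|\le(kM_3)^{1/3}$, so $\Delta_i\le2|r_i|/\sqrt k\le2\min(1,k^{-1/6}M_3^{1/3})$. Therefore

$$\sum_i|r_i|\Delta_i\le2M_3,\qquad \sum_i|r_i|\Delta_i^2=o(M_3^{4/3}). \tag{A3}$$

By (A1) and balance, $|\xi-\xi^{[i]}|\le C|r_i|/k$ and

$$\begin{aligned}
b-b^{[i]}&=F_ir_i/k+o(\Delta_i), & \langle a_\nu r\rangle-\langle a_\nu r\rangle^{[i]}&=a_{\nu i}r_i/k+o(\Delta_i),\\
M_2-M_2^{[i]}&=r_i^2/k+o(\Delta_i), & \eta_\nu-\eta_\nu^{[i]}&=w_{\nu i}r_i^2/k+O(|\xi|\Delta_i)+o(\Delta_i).
\end{aligned}$$

For the last formula, note that $k^{-1}\sum_jw_{\nu j}H_{ij}r_j=F_i^TG_k^{-1}\langle w_\nu Fr\rangle=O(|\xi|/k)$. Also, $q_i=(\mathcal A^{[i]})^TF_i+O(M_2^{[i]}/k)$.

Let $J=I/N-2bb^T/N^2$. We claim that, up to errors of size $\{O(\Delta_i^2)+o(\Delta_i)\}/N$,

$$\begin{aligned}
q_i^T(h-h^{[i]})&=k^{-1}F_i^T\mathcal A\,(JF_ir_i-N^{-2}b\,r_i^2),\\
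\psi_1-\psi_1^{[i]}&=k^{-1}N^{-2}(A_i-I)b\,r_i^2+O\big((|\xi|+|\eta|)\Delta_i/N\big),\\
\psi_2-\psi_2^{[i]}&=k^{-1}N^{-1}r_i\textstyle\sum_\nu a_{\nu i}\eta_\nu+O(|\xi|\Delta_i/N),\\
\psi_3-\psi_3^{[i]}&=O(\Delta_i/N).
\end{aligned}\tag{A4}$$

Note that $|b-b^{[i]}|\le1/2$ and $M_2^{[i]}\le1$ for every $i$.

Suppose first that $\Delta_i\le1/4$, so that $M_2^{[i]}\ge1/2$. On the segment from $(b,M_2,\xi,\eta)$ to its $[i]$ version, the first and second derivatives of $h,\psi_1,\psi_2,\psi_3$ are $O(1/N)$. Taylor's formula gives (A4).

If $\Delta_i>1/4$, it suffices to show that the left sides of (A4) are $O(1/N)$, since the right sides are. When $|b|\ge1$, this holds because $|b|^2+M_2$ stays above $N/8$ on the segment. When $|b|<1$, we have $N<2$. The left sides are then bounded, because $|q_i|$, $|\eta^{[i]}|$ and $|\xi^{[i]}|^2$ are at most $CM_2^{[i]}\le CN^{[i]}$. This proves (A4).

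*The first three terms.* Let $\Sigma=\langle FF^Tr^2\rangle$. Lemma A.2 and the normal equations give

$$\sum_ir_iu_{1i}=\sum_ir_iq_i^T(h-h^{[i]})-\sum_ir_iF_i^T(\psi_1-\psi_1^{[i]}).$$

By (A4) and $F_i^TA_i=0$, the main part of this expression is

$$\operatorname{tr}(\mathcal AJ\Sigma)-N^{-2}\langle Fr^3\rangle^T(\mathcal A-I)b .$$

Both $\mathcal A-I$ and $\Sigma-I$ are $O(|\eta|)$, and $\operatorname{tr}J\ge(p-2)/N\ge1/N$. The errors are summed by (A3). We treat $u_{2i}$ in the same way, using $F^Ta_\nu=w_\nu$, and $u_{3i}$ using $\langle gr\rangle=\xi$. This yields

$$\begin{aligned}
N\textstyle\sum_ir_iu_{1i}&\ge1-C(|\xi|+|\eta|)M_3-o(M_3^{4/3}),\\
N\textstyle\sum_ir_iu_{2i}&\ge|\eta|^2-C|\xi|M_3-o(M_3^{4/3}),\\
N\textstyle\sum_ir_iu_{3i}&\ge|\xi|^2-o(M_3^{4/3}).
\end{aligned}\tag{A5}$$

*The fourth term.* Write a prime for $[i]$, and let $t=\langle r^3\rangle$. By (A1),

$$t-t'=r_i^3/k+O(|r_i|/k),\qquad M_3-M_3'=|r_i|^3/k+O(|r_i|/k).$$

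We also have $|t'|\le M_3'$ and

$$N_3(\psi_4-\psi_4')=(t-t')-t'(N_3-N_3')/N_3' .$$

Consider $(M_3')^{1/3}|M_3^{2/3}-(M_3')^{2/3}|$. If $M_3'\le M_3$, it is at most $\frac23(M_3-M_3')$ by concavity. Otherwise it is at most $M_3'-M_3\le C|r_i|/k$. Next, with $s=|b-b'|\le C|r_i|/k$,

$$\frac{M_3'\,\big||b|^2-|b'|^2\big|}{N_3'}\le\frac{M_3'(2|b'|s+s^2)}{N_3'}\le(M_3')^{2/3}s+(M_3')^{1/3}s^2\le \frac{CM_3^{2/3}|r_i|}k .$$

Combining these bounds,

$$\big|N_3(\psi_4-\psi_4')-r_i^3/k\big|\le\tfrac23|r_i|^3/k+CM_3^{2/3}|r_i|/k. \tag{A6}$$

Since $\sum_ir_i=0$ and $M_3^{2/3}\le M_4^{1/2}$, it follows that $N_3\sum_ir_iu_{4i}\ge M_4/3-CM_4^{1/2}\ge M_4/4-C$. Thus

$$N\sum_ir_iu_{4i}\ge N\gamma/4-C. \tag{A7}$$

*Choice of constants.* Take $\kappa_4=1/C$, with $C$ from (A7). The constant in (A7) is then absorbed by the $1$ in (A5). By Young's inequality and the boundedness of $\eta$, for each $\varepsilon>0$,

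$$|\eta|M_3\le\varepsilon M_3^{4/3}+C_\varepsilon|\eta|^4\le\varepsilon M_3^{4/3}+C'_\varepsilon|\eta|^2 .$$

The same holds for $\xi$. We can therefore choose $\kappa_2$, and then $\kappa_3$, so that with $C$ from (A5),

$$C|\eta|M_3\le\tfrac{\kappa_4}{16}M_3^{4/3}+\kappa_2|\eta|^2,\qquad C(1+\kappa_2)|\xi|M_3\le\tfrac{\kappa_4}{16}M_3^{4/3}+\kappa_3|\xi|^2 .$$

For large $k$, the $o$ terms total at most $\kappa_4M_3^{4/3}/16$. Now (A2), (A5) and (A7) give $\sum_ir_iu_i\ge\kappa_4\gamma/16$.

Finally, (A4) shows that $u_{1i},u_{2i},u_{3i}$ are $O(N^{-1/2})$, and (A6) shows that $u_{4i}=O(M_3/N_3)$. Both $1/N$ and $M_3^2/N_3^2$ are at most $\gamma$. This gives the second inequality in (5). ∎

## Appendix 2. Technical proofs

### A. Proof of Theorem 4.1

Every requirement below that $n$ be large depends only on $F$ and $\Omega$. Let $\Gamma=E\gamma$. On a block, $\gamma\le\max_ir_i^2\le\sum_iD_i^2$, so $\Gamma\le kED_1^2<\infty$.

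*The gain from shrinkage.* Let $S_k=\sum_iF_iD_i$, summed over one block. The inner product of $S_k$ with the first term of (6) is

$$\sum_iu_iF_i^T(b-\theta^*)=\sum_iu_i(D_i-r_i).$$

Since $u_i$ does not depend on $y_i$, the statistic $\bar u_i$ is its conditional mean given the other observations. Also $\iota^TS_k=\sum_jD_j$ and $ED_j=0$. Hence $E[(u_i-\bar u_i)\iota^TS_k]=E[u_iD_i]$. By (5),

$$E[v^TS_k]=-E\sum_iu_ir_i\le-c\Gamma .$$

The first term of (6) has norm at most $C\sqrt\gamma$, and the second has mean zero. So $|Ev|^2\le C\Gamma$ and $E|v|^2\le Ck^2\Gamma$. Observations outside a block contribute nothing to $E[v^TS]$. Averaging over $k^2$ independent blocks gives

$$E[\bar v^TS]\le-c\Gamma,\qquad E|\bar v|^2\le C\Gamma. \tag{A8}$$

*A lower bound for $\Gamma$.* Let $\pi=P(\mathcal G)$ and $\tau=E[y_1^2\,1\{|y_1|>k^{3/2}\}]$. We claim that

$$\Gamma\ge c\,\pi\,(k^{-3}+k^{2/3}\tau). \tag{A9}$$

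Consider the block $I_0$. On $\mathcal G$ we have $M_4\ge M_2^2\ge k^{-2}$ and $N_3\le Ck$. Thus $\Gamma\ge c\pi k^{-3}$.

Let $\mathcal E_i$ be the event that $|y_j|\le\sqrt k$ for all $j\ne i$ and that the block is balanced for every value of $x_i$. It is independent of $(x_i,y_i)$. It contains $\mathcal G$, because moving one design point changes $\varrho$ by $O(1/k)$.

On $\mathcal E_i\cap\{|y_i|>k^{3/2}\}$ we have $|y_i|/2\le|r_i|\le2|y_i|$, while $|b|$ and the other residuals are $O(|y_i|/k)$. Hence $M_4\ge cy_i^4/k$ and $N_3\le Cy_i^2k^{-2/3}$, so $\gamma\ge ck^{-1/3}y_i^2$. These $k$ events are disjoint. Therefore $\Gamma\ge c\pi k^{2/3}\tau$, which proves (A9).

*The control variate.* The functions $\hat\delta$ and $\omega$ are bounded by $CL$. Put

$$\beta=\int|F|^2\hat\delta\,\delta\,d\mu=\int\omega\zeta\,d\mu,$$

and let $E'$ denote expectation given the observations in $I_0\cup I_1\cup I_2$. Since $\int F\hat\delta\,d\mu=0$, the summands of $Z$ are conditionally independent with mean zero. Hence

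$$E'[Z^TS]=n_3\beta,\qquad E'|Z|^2=n_3\alpha,\qquad E'|Z|^4\le Cn^2L^4 .$$

We have $|G/n|\le C$. Since $n-n_3\le Cn/L^4$, we also have $E'|G/n-I|^2\le CL^{-8}$. The Cauchy–Schwarz inequality gives

$$E'|GZ/n|^2\le E'\big[|Z|^2(1+C|G/n-I|)\big]\le n_3\alpha+CnL^{-2}.$$

Now apply (4) to (7), and use $|s+t|^2\le(1+L^4)|s|^2+(1+L^{-4})|t|^2$. By (A8), the quadratic term in $\bar v$ contributes at most $CL^{-6}\Gamma$ to $n^2\mathcal R_n$. As $\alpha\le CL^2$, for large $n$ we obtain

$$n^2\mathcal R_n\le-cL^{-5}\Gamma+n_3E[\chi\Lambda],\qquad \Lambda=\alpha-2\beta+CL^{-2}. \tag{A10}$$

*The cost of a wrong switch.* Write $\hat\beta-\beta=\epsilon_0+\epsilon_1$. Here $\epsilon_0$ and $\epsilon_1$ are the averages over $I_2$, centred given $I_1$, of $\omega(x_i)y_i1\{|y_i|\le k^{3/2}\}$ and $\omega(x_i)y_i1\{|y_i|>k^{3/2}\}$. When $\chi=1$,

$$\Lambda\le-\frac1{2L}+2|\epsilon_0|+2|\epsilon_1|\le\Big(2|\epsilon_0|-\frac1{4L}\Big)_++4L\epsilon_1^2 .$$

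By Hoeffding's inequality, the first term on the right has expectation at most

$$CLk^{3/2}\exp\{-c\ell/(L^4k^3)\}\le n^{-2}.$$

The second has expectation at most $CL^3\tau/\ell$. Both are independent of $\mathcal G$, so

$$n\,E[\chi\Lambda_+]\le\pi\,(n^{-1}+CL^7\tau).$$

Since $k=\lfloor n^{1/4}\rfloor$, (A9) shows that the right side is $o(1)L^{-5}\Gamma$, uniformly over all distributions in (1). Let $\Lambda_-=\max(-\Lambda,0)$. Then (A10) gives, for all $n$ above some $n_0$,

$$n^2\mathcal R_n\le-cL^{-5}\Gamma-n_3E[\chi\Lambda_-]\le0. \tag{A11}$$

For $n<n_0$ the regret is zero by definition.

*Strictness.* Suppose $\Gamma=0$. With positive probability, observations $2,\dots,k$ make the block balanced for every $x_1$. On this event $r=0$ almost surely. So $y_1=F_1^Tb$, where $b$ is determined by observations $2,\dots,k$. By Fubini's theorem, $y_1=F_1^T\theta$ almost surely for some fixed $\theta$, which must equal $\theta^*$. ∎

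### B. Proof of Theorem 4.2

By (A8), $E|\bar v|^2\le CkED_1^2$. So the term in $\bar v$ in (7) is $o_p(n^{-1/2})$.

Truncation is a contraction of $L_2(\mu)$, and the truncations of $\zeta$ converge to $\zeta$. Thus (C2) gives $\|\hat\delta-\delta\|=o_p(1)$. Both $\hat\delta$ and $\delta$ are orthogonal to $F$, and $n-n_3=o(n)$. Chebyshev's inequality, applied conditionally on $I_1$ to the sum over $I_3$ and directly to the remaining terms, gives

$$Z=\sum_{i=1}^nF_i\delta(x_i)+o_p(\sqrt n). \tag{A12}$$

If $\delta=0$, the same expansion holds for $\chi Z$.

Suppose $\delta\ne0$, and let $\kappa=\int|F|^2\delta^2d\mu>0$. Then $\alpha$ and $\beta$ tend to $\kappa$ in probability. So does $\hat\beta$, whose conditional variance is at most $CL^2Ey_1^2/\ell$. On $I_0$ we have $\varrho=O_p(k^{-1/2})$ and $\max|y_i|=o_p(\sqrt k)$, and $M_2$ tends in probability to $ED_1^2>0$. Hence $P(\chi=1)\to1$, and (A12) again holds for $\chi Z$.

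Since $G/n\to I$ in probability, (2) and (7) give

$$\tilde\theta-\theta^*=\frac1n\sum_{i=1}^nF_i\{D_i-\delta(x_i)\}+o_p(n^{-1/2}),$$

which is (3). Asymptotic normality follows from the central limit theorem.

When $\delta\ne0$, $\chi\Lambda_-\to\kappa$ in probability. Fatou's lemma and (A11) then give $\limsup n\mathcal R_n\le-\kappa$. When $\delta=0$, the bound is Theorem 4.1. ∎

### C. Proof of Theorem 4.3

We use the method of Blyth [16], as in the two-dimensional results of [8,9]. Let $\hat\theta+t$ be the coefficient vector of the projection of $\hat f_n$ onto the span of $F$. Under $\zeta=F^T\theta$, put $\Psi(\theta)=E_\theta\|\hat f_n-F^T\hat\theta\|^2$. The hypothesis gives

$$E_\theta|t|^2\le\Psi(\theta)\le-2E_\theta[t^T(\hat\theta-\theta)].$$

Moreover, $\Psi$ is at most four times the risk of OLS, which is finite and constant in $\theta$.

The likelihood satisfies $\nabla_\theta p_\theta=\sigma^{-2}G(\hat\theta-\theta)p_\theta$. Let $\varphi$ be Lipschitz with compact support. Integration by parts gives

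$$\int\varphi^2\Psi\,d\theta\le4\sigma^2\int\varphi\,E_\theta[t^TG^{-1}]\nabla\varphi\,d\theta .$$

By the Cauchy–Schwarz inequality,

$$\int\varphi^2\Psi\,d\theta\le16\sigma^4\,E|G^{-1}|^2\int|\nabla\varphi|^2d\theta .$$

Take $\varphi=\min\{1,(1-\log|\theta|/\log R)_+\}$. For $p\le2$, the last integral tends to zero as $R\to\infty$. Thus $\Psi=0$ almost everywhere on the unit ball. The distributions in the normal model are mutually absolutely continuous, so $\hat f_n=F^T\hat\theta$ almost surely under each of them. ∎

### D. Proof of Theorem 4.4

*The risk of OLS.* Split the sample into halves, with sums $(G',S')$ and $(G'',S'')$. Each half contains $j=\lfloor n/(2n_1)\rfloor$ disjoint groups of size $n_1$. Let $\lambda_1,\dots,\lambda_j$ be the smallest eigenvalues of their Gram matrices in the first half. By Jensen's inequality,

$$|G'^{-1}|^2\le\Big(\sum_l\lambda_l\Big)^{-2}\le j^{-3}\sum_l\lambda_l^{-2}.$$

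So (C3) gives $E|G'^{-1}|^2\le C/n^2$ for $n\ge2n_1$, and the same holds for $G''$.

Now $|G^{-1}S|\le|G''^{-1}||S'|+|G'^{-1}||S''|$, and each product has independent factors. Hence $E|\hat\theta-\theta^*|^2\le C_0ED_1^2/n$ for a constant $C_0$. Since $\|\delta\|\le\|\zeta\|$,

$$E\|F^T\hat\theta-\zeta\|^2\le\|\zeta\|^2+C_0(\sigma^2+\|\zeta\|^2)/n. \tag{A13}$$

*A random true process.* We use rare large values, in the manner of Bahadur and Savage [17]. Fix a cube $U\subset\Omega$ with $C_0\mu(U)\le1/(2e)$. Given $B>0$, choose a smooth $\zeta_0$ supported in $U$ with $\|\zeta_0\|^2=B$.

Divide $U$ into $K$ congruent subcubes. Let $\varphi_j$ be smooth and supported in the $j$th subcube, with $0\le\varphi_j\le1$ and $\varphi_j=1$ on a fraction at least $1-1/K$ of that subcube.

Put $\varepsilon=1/(n\mu(U))$, which is below $1$ for large $n$. Let $s_1,\dots,s_K$ be independent, each equal to $1$ with probability $1-\varepsilon$ and to $1-1/\varepsilon$ with probability $\varepsilon$. Then $Es_j=0$ and $Es_j^2\le n\mu(U)$. The function $\zeta_s=\zeta_0\sum_js_j\varphi_j$ is smooth. Averaging (A13) over $s$ gives

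$$E\|F^T\hat\theta-\zeta_s\|^2\le E\|\zeta_s\|^2+C_0\sigma^2/n+B/(2e). \tag{A14}$$

*The risk of $\hat f_n$.* Let $O$ be the union of the subcubes that contain design points, so that $\mu(O)\le n/K$. Given the data, the $s_j$ of the other subcubes have mean zero. Therefore

$$E\|\hat f_n-\zeta_s\|^2\ge E\int_{\Omega\setminus O}\hat f_n^2\,d\mu+E\|\zeta_s\|^2-E\int_O\zeta_s^2\,d\mu .$$

For fixed $n$, the last term tends to zero as $K\to\infty$, because $\zeta_s$ is bounded uniformly in $K$.

Let $\hat f_n^0$ be the predictor computed from the same design and errors when the true process is $\zeta_0$. It equals $\hat f_n$ if two events occur.

* Every design point in $U$ has $\sum_j\varphi_j=1$. This has probability at least $1-n/K$.
* Every visited subcube has $s_j=1$. Given the design and errors, this has probability at least $(1-\varepsilon)^{n_U}$, where $n_U$ is the number of design points in $U$.

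Let $K\to\infty$. Fatou's lemma and (A14) yield

$$\sup_{\zeta\in C^\infty(\Omega)}\mathcal R_n(\hat f_n)\ge E\big[(1-\varepsilon)^{n_U}\|\hat f_n^0\|^2\big]-\frac{C_0\sigma^2}n-\frac B{2e}.$$

As $n\to\infty$, $(1-\varepsilon)^{n_U}\to e^{-1}$ in probability. By consistency at $\zeta_0$, $\|\hat f_n^0\|^2\to B$ in probability. A second application of Fatou's lemma shows that the lower limit of the supremum is at least $B/(2e)$. Since $B$ is arbitrary, the theorem follows. ∎
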